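\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ $\Box$}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A projection proof of two inequalities for independent random vectors under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We give an elementary proof of the two inequalities of Li and Hu for the sample mean of independent random vectors in $L^{2}$ under a sublinear expectation, with the same constant. The proof is an induction based on one quadratic identity and the projection onto a convex set. It uses no probability measure, conditional expectation or minimax theorem.

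\section{Introduction}

Let $X_{1},\ldots,X_{n}\in L^{2}(\Omega;\R^{d})$ be independent under a sublinear expectation $\E$ (see Definition \ref{de-ind}), and let $S_{n}=X_{1}+\cdots+X_{n}$. The roles of the mean and the variance of $X_{i}$ are played by
\begin{equation}
\Theta_{i}=\{\theta\in\R^{d}:\langle p,\theta\rangle\leq\E[\langle p,X_{i}\rangle]\text{ for all }p\in\R^{d}\}
\label{e-mean}
\end{equation}
and $v_{i}=\inf_{m\in\Theta_{i}}\E[|X_{i}-m|^{2}]$. Set
\begin{equation}
\Theta=\frac{1}{n}(\Theta_{1}+\cdots+\Theta_{n}),\qquad\bar{\sigma}_{n}^{2}=\max_{i\leq n}v_{i},
\label{e-theta}
\end{equation}
and write $\rho_{\Theta}$ for the distance to $\Theta$. Li and Hu \cite[Theorems 3.2 and 3.4]{LH} proved that
\begin{equation}
\E\left[\rho_{\Theta}^{2}\left(\frac{S_{n}}{n}\right)\right]\leq\frac{\bar{\sigma}_{n}^{2}}{n}
\quad\text{and}\quad
\inf_{\xi\in L^{2}(\Omega;\Theta)}\E\left[\left\vert\frac{S_{n}}{n}-\xi\right\vert^{2}\right]\leq\frac{\bar{\sigma}_{n}^{2}}{n}.
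\label{e-LH}
\end{equation}
For identically distributed $X_{i}$, the first bound had been obtained by Fang et al. \cite{FPSS}, with a larger constant, when $\Theta$ is a polytope, and by Hu et al. \cite{HLL} when $d=1$.

The proof in \cite{LH} passes through classical probability. The Daniell--Stone theorem represents $\E$ as a supremum over a weakly compact set of probability measures. Under each of them, the conditional mean of $X_{i}$ given the past lies in $\Theta_{i}$. This is Theorem 3.1 in \cite{LH}; it rests on the argument of \cite[Proposition 2.1]{HLL}, which uses inner regularity, Tietze's theorem and two passages to the limit. Orthogonality of martingale differences then gives the first inequality, and the theorems of Sion and Lusin give the second. The later concentration results in \cite{Se} start from the same reduction.

In this paper, we bypass this reduction and prove (\ref{e-LH}) directly from the axioms of $\E$. The key observation is that, for all $x,m\in\R^{d}$, the point $\theta\in\Theta_{i}$ nearest to $x+m$ satisfies
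\[
\E[|x+X_{i}-\theta|^{2}]\leq|x|^{2}+\E[|X_{i}-m|^{2}].
\]
This follows by expanding a square, and it lets us add the variances one at a time. The only outside tools are the Hahn--Banach theorem in $\R^{d}$ and the basic properties of nearest points in convex sets. The second inequality needs no further estimate, because the two left-hand sides in (\ref{e-LH}) are equal.

The method has several antecedents. Peng \cite{P2007} used induction on second moments when there is no mean uncertainty. The closest argument is that of \cite[Theorem 2.4]{FPSS}, where $X_{i}$ is centered at a point of $\Theta_{i}$ chosen from the past. That choice adds the squared diameter of $\Theta_{i}$ to the variance, a loss which ours avoids (see Remark \ref{re-shift}). Estimating a squared distance recursively through nearest points is the idea of Blackwell's approachability theorem \cite{B}. Shifting by a prediction $m$ before projecting is familiar from online learning \cite{RS,FKS}.

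Section 2 fixes the setting. Section 3 contains the one-step estimate and the proofs of the two inequalities.

\section{Preliminaries}

We use the standard framework of \cite{P2019}. Let $\Omega$ be a metric space and let $\mathcal{H}=C_{b.Lip}(\Omega)$ consist of the bounded Lipschitz functions on $\Omega$. A sublinear expectation is a map $\E:\mathcal{H}\rightarrow\R$ such that, for $X,Y\in\mathcal{H}$,

\begin{description}
\item[(i)] $\E[X]\leq\E[Y]$ whenever $X\leq Y$;

\item[(ii)] $\E[c]=c$ for constants $c$;

\item[(iii)] $\E[X+Y]\leq\E[X]+\E[Y]$;

\item[(iv)] $\E[\lambda X]=\lambda\E[X]$ for $\lambda\geq0$.
\end{description}

By (ii) and (iii), $\E[X+c]=\E[X]+c$. In the standing assumptions of \cite{LH}, $\Omega$ is also complete and separable, and $\E$ is regular. We shall not need these conditions.

For $r=1,2$, the space $L^{r}(\Omega)$ is the completion of $\mathcal{H}$ for $\Vert X\Vert_{r}=(\E[|X|^{r}])^{1/r}$, and $L^{r}(\Omega;\R^{d})$ is defined componentwise. By continuity, $\E$ extends to $L^{1}(\Omega)$ and keeps (i)--(iv), products of two elements of $L^{2}(\Omega)$ belong to $L^{1}(\Omega)$, and Lipschitz functions of vectors in $L^{2}(\Omega;\R^{d})$ belong to $L^{2}(\Omega)$. Moreover,
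\begin{equation}
\lim_{N\rightarrow\infty}\Vert Z-Z\wedge N\Vert_{2}=0\quad\text{for }Z\in L^{2}(\Omega),
\label{e-trunc}
\end{equation}
because $\mathcal{H}$ is dense and $0\leq Z-Z\wedge N\leq|Z-H|$ whenever $H\in\mathcal{H}$ and $N\geq\sup H$.

\begin{definition}
\label{de-ind}Random vectors $X_{1},\ldots,X_{n}\in L^{2}(\Omega;\R^{d})$ are independent if, for $2\leq i\leq n$ and $\psi\in C_{b.Lip}(\R^{di})$,
\[
\E[\psi(X_{1},\ldots,X_{i})]=\E\left[\E[\psi(z,X_{i})]_{z=(X_{1},\ldots,X_{i-1})}\right].
\]
\end{definition}

Let $K\subset\R^{d}$ be nonempty, convex and compact. Each $z\in\R^{d}$ has a unique nearest point $\pi_{K}(z)$ in $K$, at distance $\rho_{K}(z)=|z-\pi_{K}(z)|$. We recall that $\pi_{K}$ and $\rho_{K}$ are $1$-Lipschitz and that
\begin{equation}
\langle z-\pi_{K}(z),y-\pi_{K}(z)\rangle\leq0\quad\text{for }y\in K.
\label{e-proj}
\end{equation}
We write $L^{2}(\Omega;K)$ for the set of $\xi\in L^{2}(\Omega;\R^{d})$ with $\rho_{K}(\xi)=0$. In the setting of \cite{LH} this agrees with the definition given there, since $\pi_{K}(\xi)$ is then a version of $\xi$ with all its values in $K$.

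\section{Main results}

Let $X_{1},\ldots,X_{n}\in L^{2}(\Omega;\R^{d})$ and put $g_{i}(p)=\E[\langle p,X_{i}\rangle]$, a sublinear function on $\R^{d}$. The set $\Theta_{i}$ in (\ref{e-mean}) is closed and convex, and taking for $p$ the coordinate vectors and their negatives shows that it is bounded. It is also nonempty, and
\begin{equation}
\E[\langle p,X_{i}\rangle]=\max_{y\in\Theta_{i}}\langle p,y\rangle\quad\text{for }p\in\R^{d}.
\label{e-supp}
\end{equation}
Indeed, the linear form $tp\mapsto tg_{i}(p)$ is dominated by $g_{i}$ on $\R p$. The Hahn--Banach theorem extends it to a form $\langle\cdot,y\rangle\leq g_{i}$ on $\R^{d}$, so that $y\in\Theta_{i}$ and $\langle p,y\rangle=g_{i}(p)$.

We begin with the one-step estimate.

\begin{lemma}
\label{le-step}Let $i\leq n$, $x,m\in\R^{d}$ and $\theta=\pi_{\Theta_{i}}(x+m)$. Then
\begin{equation}
\E[|x+X_{i}-\theta|^{2}]\leq|x|^{2}+\E[|X_{i}-m|^{2}].
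\label{e-step}
\end{equation}
\end{lemma}

\begin{proof}
Set $p=x+m-\theta$. Expanding both sides in powers of $X_{i}-\theta$, we see that
\[
|x+X_{i}-\theta|^{2}=|x|^{2}+|X_{i}-m|^{2}-|\theta-m|^{2}+2\langle p,X_{i}-\theta\rangle.
\]
By (\ref{e-supp}) and (\ref{e-proj}), $\E[\langle p,X_{i}-\theta\rangle]=\max_{y\in\Theta_{i}}\langle p,y-\theta\rangle\leq0$. Hence (\ref{e-step}) follows from the sublinearity of $\E$.
\end{proof}

\medskip

Iterating this estimate gives the first inequality.

\begin{theorem}
\label{th-1}Suppose that $X_{1},\ldots,X_{n}\in L^{2}(\Omega;\R^{d})$ are independent under $\E$, and let $\Theta$ and $\bar{\sigma}_{n}^{2}$ be given by (\ref{e-theta}). Then
\begin{equation}
\E\left[\rho_{\Theta}^{2}\left(\frac{S_{n}}{n}\right)\right]\leq\frac{1}{n^{2}}\sum_{i=1}^{n}v_{i}\leq\frac{\bar{\sigma}_{n}^{2}}{n}.
\label{e-main}
\end{equation}
\end{theorem}

\begin{proof}
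Set $K_{0}=\{0\}$, $K_{i}=K_{i-1}+\Theta_{i}$, $S_{0}=0$ and $S_{i}=S_{i-1}+X_{i}$. Given $s\in\R^{d}$ and $m\in\Theta_{i}$, apply Lemma \ref{le-step} with $x=s-a$, where $a=\pi_{K_{i-1}}(s)$. Since $a+\theta\in K_{i}$, we have $\rho_{K_{i}}(s+X_{i})\leq|x+X_{i}-\theta|$. Taking the infimum over $m$, we get
\begin{equation}
\E[\rho_{K_{i}}^{2}(s+X_{i})]\leq\rho_{K_{i-1}}^{2}(s)+v_{i}.
\label{e-rec}
\end{equation}

Fix $N>0$. The functions $f_{i}=(\rho_{K_{i}}\wedge N)^{2}$ are bounded and Lipschitz, and (\ref{e-rec}) yields
\[
\E[f_{i}(s+X_{i})]\leq(\rho_{K_{i-1}}^{2}(s)+v_{i})\wedge N^{2}\leq f_{i-1}(s)+v_{i}.
\]
Therefore, by independence (or by $S_{0}=0$ when $i=1$),
\[
\E[f_{i}(S_{i})]=\E\left[\E[f_{i}(s+X_{i})]_{s=S_{i-1}}\right]\leq\E[f_{i-1}(S_{i-1})]+v_{i}.
\]
As $f_{0}(S_{0})=0$, it follows that $\E[f_{n}(S_{n})]\leq\sum_{i=1}^{n}v_{i}$. Letting $N\rightarrow\infty$ and using (\ref{e-trunc}), we obtain $\E[\rho_{K_{n}}^{2}(S_{n})]\leq\sum_{i=1}^{n}v_{i}$. Finally, $K_{n}=n\Theta$, so $\rho_{K_{n}}(S_{n})=n\rho_{\Theta}(S_{n}/n)$ and (\ref{e-main}) follows.
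\end{proof}

\medskip

One more projection gives the second inequality, together with a minimizer.

\begin{theorem}
\label{th-2}Under the assumptions of Theorem \ref{th-1},
\[
\inf_{\xi\in L^{2}(\Omega;\Theta)}\E\left[\left\vert\frac{S_{n}}{n}-\xi\right\vert^{2}\right]=\E\left[\rho_{\Theta}^{2}\left(\frac{S_{n}}{n}\right)\right]\leq\frac{\bar{\sigma}_{n}^{2}}{n},
\]
and the infimum is attained at $\xi^{\ast}=\pi_{\Theta}(S_{n}/n)$.
\end{theorem}

\begin{proof}
The set $\Theta$ is convex and compact, so $\pi_{\Theta}$ is Lipschitz and $\xi^{\ast}\in L^{2}(\Omega;\Theta)$. Every $\xi\in L^{2}(\Omega;\Theta)$ satisfies $|S_{n}/n-\xi|\geq\rho_{\Theta}(S_{n}/n)$, with equality for $\xi=\xi^{\ast}$. Monotonicity and Theorem \ref{th-1} complete the proof.
\end{proof}

\begin{remark}
\label{re-shift}The choice of $\theta$ in Lemma \ref{le-step} is what preserves the constant. For the test function $|\cdot|^{2}$, the rule in \cite[Theorem 2.4]{FPSS} takes a maximizer $\theta$ of $\langle x,\cdot\rangle$ on $\Theta_{i}$, and for this rule (\ref{e-step}) can fail. For example, let $d=1$, $\E[\varphi(X_{i})]=\max_{|y|\leq1}\varphi(y)$, $m=0$ and $x=1/2$. The right-hand side of (\ref{e-step}) is $5/4$. The maximizer $\theta=1$ makes the left-hand side $9/4$, whereas the projection $\theta=1/2$ makes it $1$.
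\end{remark}

\begin{thebibliography}{9}

\bibitem{B}D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math., 6 (1956), 1--8.

\bibitem{FPSS}X. Fang, S. Peng, Q.-M. Shao, Y. Song, Limit theorems with rate of convergence under sublinear expectations, Bernoulli, 25 (2019), 2564--2596.

\bibitem{FKS}G. Farina, C. Kroer, T. Sandholm, Faster game solving via predictive Blackwell approachability: connecting regret matching and mirror descent, arXiv:2007.14358 (2020).

\bibitem{HLL}M. Hu, X. Li, X. Li, Convergence rate of Peng's law of large numbers under sublinear expectations, Probab. Uncertain. Quant. Risk, 6 (2021), 261--266.

\bibitem{LH}X. Li, M. Hu, Inequalities for independent random vectors under sublinear expectations, arXiv:2410.11349 (2024).

\bibitem{P2007}S. Peng, Law of large numbers and central limit theorem under nonlinear expectations, arXiv:math/0702358 (2007).

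\bibitem{P2019}S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer (2019).

\bibitem{RS}A. Rakhlin, K. Sridharan, Online learning with predictable sequences, Proceedings of the 26th Annual Conference on Learning Theory (2013), 993--1019.

\bibitem{Se}N. Seyoum, Exponential concentration inequalities for independent random vectors under sublinear expectations, arXiv:2602.21465 (2026).

\end{thebibliography}

\end{document}
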